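# Uniform Widths and the Best Kernel for Least-square Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the least-square regularized algorithm can learn a given class of functions when its Mercer kernel is chosen in the best way for that class. The class is any subset of the unit ball of $C(X)$, with $X$ compact. The error is taken in expectation and in the worst case over all marginal distributions and bounded outputs. The kernel may depend on the sample size $m$, but not on the data or the distribution.

Up to a factor $O(\log m)$ and an additive term $(\log m)/m$, the best error is $\min_n\{n/m+w_n^2\}$, where $w_n$ is a width of the class in the uniform norm. The lower bound holds even if an oracle selects the regularization parameter after seeing both the sample and the regression function. For uniformly Hölder classes on Euclidean sets, $w_n$ can be replaced by the Kolmogorov width in $C(X)$. An example shows that neither covering numbers nor $L^2$ widths can play this role.

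**Short Title:** The Best Kernel for Regularized Regression

**Keywords and Phrases:** learning theory, reproducing kernel Hilbert space, regularization scheme, Kolmogorov width, inverse theorem.

**AMS Subject Classification Numbers:** 68T05, 62G08, 41A46.

## §1. Introduction

This paper proves matching direct and inverse theorems, up to logarithmic terms, for least-square regularized regression.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times[-2,2]$. Write $f_\rho(x)=E(y|x)$ for the regression function and $\|\cdot\|_\rho$ for the $L^2$ norm of the marginal $\rho_X$. For a Mercer kernel $K$, let $\mathcal H_K$ be its reproducing kernel Hilbert space and $B_K$ the unit ball. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, the algorithm returns

$$f_{\mathbf z,\lambda}=\arg\min_{h\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(h(x_i)-y_i)^2+\lambda\|h\|_K^2\Big\}.\tag{1.1}$$

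Wu, Ying and Zhou [16] bounded its error by means of the covering numbers of $B_K$ in $C(X)$ and the regularization error

$$\mathcal D(\lambda)=\inf_{h\in\mathcal H_K}\{\|h-f_\rho\|_\rho^2+\lambda\|h\|_K^2\}.$$

Their analysis puts no restriction on $\rho_X$. They identified the choice of $\lambda$ as the main difficulty, and suggested varying the kernel to reduce $\mathcal D(\lambda)$. We ask how far these two choices can take the algorithm. Given a class of regression functions, what rate does (1.1) have with the best kernel and the best parameter?

Throughout, $\mathcal F$ is a nonempty subset of the unit ball $B_\infty$ of $C(X)$, and $\mathcal P(\mathcal F)$ is the set of all $\rho$ as above with $f_\rho\in\mathcal F$.

**Definition 1.** *The best kernel error of $\mathcal F$ and its oracle version are*

$$\mathcal R_m(\mathcal F)=\inf_{K,\ \lambda>0}\ \sup_{\rho\in\mathcal P(\mathcal F)}E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2,\qquad 
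\mathcal R_m^*(\mathcal F)=\inf_K\sup_{\rho\in\mathcal P(\mathcal F)}E\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2,$$

*where $K$ runs over all Mercer kernels on $X$.*

In $\mathcal R_m^*$ the infimum over $\lambda$ is inside the expectation. A lower bound for it therefore applies to every rule for selecting $\lambda$ in (1.1), including cross-validation.

**Definition 2.** *The uniform width $w_n(\mathcal F)$ is the infimum of those $\delta>0$ for which*

$$\mathcal F\subset V+\delta\sqrt n\,B_G+\delta B_\infty\tag{1.2}$$

*holds with a subspace $V\subset C(X)$ of dimension at most $n$ and a Mercer kernel $G$ satisfying $G(x,x)\le1$. We set*

$$\mathcal W_m(\mathcal F)=\min_{n\ge1}\Big\{\frac nm+w_n(\mathcal F)^2\Big\}.$$

Requiring $G=0$ gives the Kolmogorov width $d_n(\mathcal F)$ in $C(X)$. Hence $w_n\le d_n\le1$, $\mathcal W_m\le2$, and the minimum is attained at some $n\le m$.

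Our main result needs no further assumption on $\mathcal F$.

**Theorem 1.** *There is an absolute constant $C$ such that for all $X$, $\mathcal F$ and $m\ge2$,*

$$\frac{\mathcal W_m(\mathcal F)}{C\log m}-\frac{\log m}m\ \le\ \mathcal R_m^*(\mathcal F)\ \le\ \mathcal R_m(\mathcal F)\ \le\ 108\,\mathcal W_m(\mathcal F).\tag{1.3}$$

Under any Hölder condition, the answer can be stated without reference to kernels.

**Theorem 2.** *Let $X\subset\mathbb R^d$. Suppose that for some $H,\beta>0$, every $f\in\mathcal F$ satisfies $|f(x)-f(x')|\le H|x-x'|^\beta$. Then (1.3) holds with $\mathcal W_m(\mathcal F)$ replaced by*

$$\min_{n\ge1}\Big\{\frac nm+d_n(\mathcal F)^2\Big\},$$

*and with $C$ depending only on $d,H,\beta$ and the diameter of $X$.*

For such a class with $d_n(\mathcal F)\asymp n^{-a}$, the best learning exponent is thus exactly $2a/(2a+1)$, for every $a>0$. Corollary 6.1 shows that a single kernel, independent of $m$, attains this exponent. Although the error is measured in $L^2$, it is approximation in the uniform norm that decides the rate. Section 6 gives an example where the difference is drastic, and compares our results with earlier work.

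The upper bound in (1.3) is proved in Section 2 by familiar tools. The main work is the lower bound. There the kernel is arbitrary, and the oracle makes the algorithm nonlinear in the outputs.

In Section 3 we attach to each kernel a finite set of points, called anchors. In Section 4 we show that noise at the anchors prevents the oracle from taking $\lambda$ small. In Section 5 we mix in an arbitrary measure and double its weight repeatedly. Each doubling raises the squared norm of the output only slightly. Duality then turns the resulting $L^2$ approximations into a uniform one. Section 7 extends the lower bound to spectral algorithms with a prescribed parameter.

Below, $C$ denotes a constant that may change from line to line. It is absolute except in the proof of Theorem 2 and in Section 6. We write $u\cdot v$ and $|u|$ for the Euclidean product and norm, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

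## §2. A Kernel Built from the Width

In this section we prove the upper bound. We start with a leave-one-out estimate of the kind found in [17, 12].

**Lemma 2.1.** *Let $K,K',K''$ be Mercer kernels such that $K'+K''-K$ is positive semidefinite, $K'$ has rank at most $n$, and $K''(x,x)\le t$. Then*

$$E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le\Big(1+\frac{\kappa^2}{m\lambda}\Big)^2\Big\{\mathcal D(\lambda)+\frac{4n}m+\frac{4t}{m\lambda}\Big\}.$$

*Proof.* Draw $m+1$ points, with Gram matrix $\mathbf K$. Put $\tau=m\lambda$, $S=\mathbf K(\mathbf K+\tau)^{-1}$, $\phi_i=f_\rho(x_i)$ and $\xi_i=y_i-\phi_i$. Let $f^i$ be the output when the $i$th point is deleted. Adding the observation $(x_i,f^i(x_i))$ with $\tau$ fixed does not change this minimizer. Hence $f^i(x_i)=\sum_{j\ne i}S_{ij}y_j+S_{ii}f^i(x_i)$, that is,

$$(1-S_{ii})(f^i(x_i)-\phi_i)=-((I-S)\phi)_i+\sum_{j\ne i}S_{ij}\xi_j .$$

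We have $1-S_{ii}=\tau((\mathbf K+\tau)^{-1})_{ii}\ge\tau/(\kappa^2+\tau)$. Given the inputs, the $\xi_j$ are independent and centered, with variance at most $4$. Squaring and summing over $i$ gives

$$(m+1)E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le(1+\kappa^2/\tau)^2E\{|(I-S)\phi|^2+4\operatorname{tr}S^2\}.$$

Since $S\phi$ is the regularized fit to $\phi$, every $h\in\mathcal H_K$ satisfies $|(I-S)\phi|^2\le\sum_i(\phi_i-h(x_i))^2+\tau\|h\|_K^2$. By Weyl's inequalities, the eigenvalues of $\mathbf K$ after the first $n$ have sum at most $(m+1)t$. So $\operatorname{tr}S^2\le\operatorname{tr}S\le n+(m+1)t/\tau$, and the bound follows. □

The component in $V$ of a function in (1.2) may be large. We control it by a regularized form of the optimal design argument of Kiefer and Wolfowitz [9].

**Proposition 2.1.** *Let $n\le m$ and $\delta>w_n(\mathcal F)$. There is a Mercer kernel $K$ with $\kappa^2\le2$ that satisfies the hypothesis of Lemma 2.1 with $t=n/m$, and such that every $f\in\mathcal F$ has an approximant $h\in\mathcal H_K$ with*

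$$\|f-h\|_\infty\le\delta,\qquad\|h\|_K^2\le(1+\delta)^2n+2m\delta^2.$$

*Proof.* Take $V$ and $G$ as in (1.2). Each $f$ is within $\delta$ of some $h=v+g$ with $v\in V$ and $\|g\|_G\le\delta\sqrt n$. The functions $v$ form a bounded subset of $V$. Choose an inner product on $V$ in which they all have norm at most $\delta$, and let $K_V$ be its kernel. With $Q=K_V+nG$ we get $\|h\|_Q^2\le2\delta^2$.

For a probability measure $\pi$ on $X$, let $\Gamma_\pi=\int Q_x\otimes Q_x\,d\pi$, an operator on $\mathcal H_Q$. The integrand is continuous in trace norm. By weak compactness, some $\pi$ maximizes $\log\det(I+\Gamma_\pi)$. Differentiating towards the point mass at $x$ gives

$$\langle Q_x,(I+\Gamma_\pi)^{-1}Q_x\rangle_Q\le\operatorname{tr}\Gamma_\pi(I+\Gamma_\pi)^{-1}\le2n .$$

The last step holds because the integral operator of $Q$ on $L^2(\pi)$ is the sum of two positive operators, one of rank at most $n$ and one of trace at most $n$.

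Define $K(x,x')=\langle Q_x,(n\Gamma_\pi+m)^{-1}Q_{x'}\rangle_Q$. This is the reproducing kernel of $\mathcal H_Q$ under the norm

$$\|h\|_K^2=n\|h\|_\pi^2+m\|h\|_Q^2 .$$

Since $m\ge n$, we have $K(x,x)\le2$. The kernel $Q/m-K$ is positive semidefinite, so we may take $K'=K_V/m$ and $K''=nG/m$. Finally, $\|h\|_\pi\le1+\delta$ gives the norm bound. □

For this kernel, $\mathcal D(1/m)\le3\delta^2+(1+\delta)^2n/m$ on all of $\mathcal P(\mathcal F)$. Apply Lemma 2.1 with $\lambda=1/m$ and let $\delta$ decrease to $w_n(\mathcal F)\le1$. We obtain

$$\mathcal R_m(\mathcal F)\le108\,\mathcal W_m(\mathcal F).\tag{2.1}$$

## §3. Test Distributions for a Given Kernel

We turn to the lower bound. In this section and the next, $K$ is a Mercer kernel and $n$ is an even integer with $2\le n\le m$ and $n<\dim\mathcal H_K$. For a finite sequence $A$ in $X$, with repetitions allowed, set

$$\Gamma_A=\sum_{a\in A}K_a\otimes K_a,\qquad\ell_{A,t}(x)=\langle K_x,(\Gamma_A+t)^{-1}K_x\rangle_K .$$

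The following lemma provides the anchors. Its proof uses the exchange argument from the theory of exact designs [5].

**Lemma 3.1.** *There are $\theta>0$ and $A=(a_1,\dots,a_n)$ such that*

$$\sup_{x\in X}\ell_{A,\theta}(x)\le1,\qquad\operatorname{tr}\Gamma_A(\Gamma_A+\theta)^{-1}\ge\frac n{16}.\tag{3.1}$$

*Proof.* Let $t_*$ be the infimum of those $t>0$ for which some sequence $A$ of length $n/2$ has $\sup_x\ell_{A,t}(x)\le1$. Clearly $t_*\le\kappa^2$. We also have

$$\operatorname{dist}\big(K_x,\operatorname{span}\{K_a:a\in A\}\big)^2\le t\,\ell_{A,t}(x).\tag{3.2}$$

A fixed set of $n/2+1$ independent vectors $K_x$ cannot be arbitrarily close to subspaces of dimension $n/2$. Hence $t_*>0$. Put $\theta=2t_*$ and choose $A'$ of length $n/2$ with $\sup_x\ell_{A',\theta}(x)\le1$.

Now put $t=\theta/4<t_*$, and let $A''$ maximize $\det(I+\Gamma_{A''}/t)$ among sequences of length $n/2$. Delete one entry $a$ from $A''$ and call the result $B$. Since $t<t_*$, some $x$ has $\ell_{B,t}(x)>1$. Appending $x$ to $B$ multiplies the determinant by $1+\ell_{B,t}(x)$, so maximality forces $\ell_{B,t}(a)>1$. Therefore

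$$\ell_{A'',t}(a)=\frac{\ell_{B,t}(a)}{1+\ell_{B,t}(a)}>\frac12 .$$

Summing over the entries gives $\operatorname{tr}\Gamma_{A''}(\Gamma_{A''}+t)^{-1}\ge n/4$. Replacing $t$ by $\theta$ costs at most a factor $4$. Both inequalities in (3.1) are preserved when points are added. So the concatenation of $A'$ and $A''$ satisfies both. □

Let $U=\operatorname{span}\{K_{a_k}\}$ and let $P$ be the orthogonal projection onto $U$. By (3.1) and (3.2), the Mercer kernel $G(x,x')=\theta^{-1}\langle(I-P)K_x,K_{x'}\rangle_K$ satisfies $G(x,x)\le1$. Moreover,

$$h\in U+\sqrt\theta\,\|h-Ph\|_K\,B_G,\qquad\forall h\in\mathcal H_K.\tag{3.3}$$

**Definition 3.** *Let $f\in\mathcal F$, let $\nu$ be a probability measure on $X$, and let $0\le\alpha\le1/2$. The associated test distribution is the law of $(x,f(x)+\xi)$, generated as follows. With probability $1-\alpha$, choose a label $k$ uniformly from $\{1,\dots,n\}$, put $x=a_k$, and let $\xi$ be an independent random sign. Otherwise draw $x$ from $\nu$ and put $\xi=0$.*

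This distribution belongs to $\mathcal P(\mathcal F)$. We denote its marginal by $\mu_\alpha$. Events below may depend on the labels.

For a sample of size $m$, let $J_k$ be the set of draws with label $k$, and let $J=\bigcup_kJ_k$. For $u\in\mathbb R^m$, let $u_J$ be its restriction to $J$. For a function $h$, put $h|_{\mathbf x}=(h(x_i))_{i=1}^m$. We write $\xi=(\xi_i)_{i=1}^m$, $\mathbf K$ for the Gram matrix, and

$$h_\tau=f_{\mathbf z,\tau/m},\qquad S_\tau=\mathbf K(\mathbf K+\tau)^{-1},\qquad\tau_0=\frac{\theta m}n .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the indicators of the sets $J_k$. It has rank at most $n$. The vector $\xi-\Pi\xi$ vanishes off $J$ and sums to zero on each $J_k$. Hence, for every function $h$,

$$\xi\cdot h|_{\mathbf x}=\Pi\xi\cdot h|_{\mathbf x},\qquad S_\tau\xi=S_\tau\Pi\xi.\tag{3.4}$$

The next lemma says that at level $\tau_0$ the algorithm fits a fixed share of the noise $\Pi\xi$, whatever $\nu$ may be.

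**Lemma 3.2.** *For every test distribution,*

$$E(\xi\cdot S_{\tau_0}\xi)\ge\frac n{320},\qquad\operatorname{Prob}\Big\{\xi\cdot S_{\tau_0}\xi\ge\frac n{640}\Big\}\ge p_0:=\frac1{12\cdot320^2}.$$

*Proof.* By symmetry, the expectation equals $mE\{\mathbf 1_{\{1\in J\}}(S_{\tau_0})_{11}\}$. Here

$$(S_{\tau_0})_{11}=\langle K_{x_1},\Lambda^{-1}K_{x_1}\rangle_K,\qquad\Lambda=\sum_{i=1}^mK_{x_i}\otimes K_{x_i}+\tau_0 .$$

Put $B=\Gamma_A+\theta$ and $\Gamma_\nu=\int K_x\otimes K_x\,d\nu$. Given that the first draw has label $k$, the mean of $\Lambda$ is at most

$$\Gamma_A+\frac mn\Gamma_A+\frac m2\Gamma_\nu+\tau_0\ \preceq\ \frac{2m}n\Big(B+\frac n4\Gamma_\nu\Big).$$

Let $T=B^{-1/2}\Gamma_AB^{-1/2}$ and $Z=B^{-1/2}\Gamma_\nu B^{-1/2}$. Then $0\preceq T\preceq I$, and (3.1) gives $\operatorname{tr}T\ge n/16$ and $\operatorname{tr}Z\le1$. Each label has probability at least $1/(2n)$, and $\Lambda\mapsto\langle v,\Lambda^{-1}v\rangle_K$ is convex. The Jensen and Cauchy–Schwarz inequalities give

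$$E(\xi\cdot S_{\tau_0}\xi)\ge\frac14\operatorname{tr}T\Big(I+\frac n4Z\Big)^{-1}\ge\frac{(\operatorname{tr}T)^2}{4(\operatorname{tr}T+n/4)}\ge\frac n{320}.$$

By (3.4), $0\le\xi\cdot S_{\tau_0}\xi\le|\Pi\xi|^2$. Also $E|\Pi\xi|^4\le n^2+2n\le3n^2$. The second assertion now follows from the Paley–Zygmund inequality. □

## §4. Excluding Small Regularization Parameters

We now use the hypothesis that the kernel learns $\mathcal F$ with the help of the oracle. That is, for some $\varepsilon>0$,

$$E\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le\varepsilon^2,\qquad\forall\rho\in\mathcal P(\mathcal F).\tag{4.1}$$

The oracle might try to cancel the fitted noise against the bias. It cannot do so, because the bias moves along a curve of length at most $m$ that does not depend on the noise. Put $M=20/p_0$.

**Lemma 4.1.** *There are absolute constants $C_1$ and $m_0\ge M$ with the following property. Assume (4.1), $m\ge m_0$ and*

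$$C_1(m\varepsilon^2+\log m)\le n\le m.\tag{4.2}$$

*Then, for every test distribution, each event of probability at least $1-p_0/2$ contains an outcome such that, for some $\tau\ge\tau_0$,*

$$\|h_\tau-f\|_{\mu_\alpha}^2\le\frac nm,\qquad|\Pi\xi|^2\le Mn,\qquad\max_k|J_k|\le\frac{2m}n+2\log m.\tag{4.3}$$

*Proof.* Put $s_k=\sum_{i\in J_k}\xi_i$. By Markov's inequality, each of the bounds

$$\inf_{\tau>0}\|h_\tau-f\|_{\mu_\alpha}^2<M\varepsilon^2,\qquad|\Pi\xi|^2\le Mn,\qquad\sum_ks_k^2\le Mm\tag{4.4}$$

fails with probability at most $1/M$. Since $Ee^{|J_k|}\le e^{2m/n}$, the last bound in (4.3) fails with probability at most $1/m$.

Next consider the bias $b_\tau=(I-S_\tau)f|_{\mathbf x}$, and condition on the inputs and labels. In an orthonormal eigenbasis of $\mathbf K$, every coordinate of $b_\tau$ is monotone in $\tau$, and lies between zero and the corresponding coordinate of $f|_{\mathbf x}$. So the curve $\tau\mapsto b_\tau$ has length at most $\sqrt m\,\big|f|_{\mathbf x}\big|\le m$. It therefore has an $m^{-1/2}$-net with at most $m^{3/2}+2$ points.

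By Hoeffding's inequality, a point $b$ of the net violates $|b\cdot\xi|\le2\sqrt{\log m}\,|b_J|$ with probability at most $2m^{-2}$. Thus, outside an event of probability $O(m^{-1/2})$,

$$|b_\tau\cdot\xi|\le2\sqrt{\log m}\,\big(|(b_\tau)_J|+1\big)+1,\qquad\forall\tau>0.\tag{4.5}$$

For large $m_0$, these failure probabilities add up to less than $p_0/2$. By Lemma 3.2, the given event contains an outcome for which all the above bounds hold and $\xi\cdot S_{\tau_0}\xi\ge n/640$.

Fix this outcome, and choose $\tau$ with $\|h_\tau-f\|_{\mu_\alpha}^2<M\varepsilon^2$. Take $C_1\ge2M$ and put $\eta^2=2M/C_1\le1$. Then (4.3) holds, and

$$\sum_k(h_\tau-f)^2(a_k)\le2nM\varepsilon^2\le\frac{\eta^2n^2}m .$$

Let $u=(h_\tau-f)|_{\mathbf x}=S_\tau\xi-b_\tau$. From (4.4) and (4.3),

$$u\cdot\xi=\sum_ks_k(h_\tau-f)(a_k)\le\sqrt M\,\eta n,\qquad|u_J|^2\le2n+\frac{2n^2\log m}m .$$

By (3.4), $|(b_\tau)_J|\le|u_J|+|\Pi\xi|$. Inserting these bounds into (4.5), we get

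$$\frac{\xi\cdot S_\tau\xi}n=\frac{u\cdot\xi+b_\tau\cdot\xi}n\le\sqrt M\,\eta+C\Big(\sqrt{\frac{\log m}n}+\frac{\log m}{\sqrt m}\Big),$$

where $C$ depends only on $M$. By (4.2), the right side is below $1/640$ when $C_1$ and $m_0$ are large. Since $\xi\cdot S_\tau\xi$ is nonincreasing in $\tau$, we conclude that $\tau>\tau_0$. □

## §5. Uniform Approximation by Iteration

In this section we prove Theorems 1 and 2. In [16], an iteration on one sample is used to improve a bound for the norm of the output. We also bound this norm by iteration, but we change the distribution at each step and use the previous output as the comparison function. Two lemmas are needed.

**Lemma 5.1.** *For every sample from a test distribution, every $\tau>0$ and every $h\in\mathcal H_K$,*

$$\|h_\tau\|_K^2\le\|h\|_K^2+\frac1\tau\Big\{\sum_{i=1}^m(f-h)^2(x_i)+|\Pi\xi|^2\Big\}.$$

*Proof.* Put $v=(h_\tau-h)|_{\mathbf x}$. The quadratic functional $\sum_i(h(x_i)-y_i)^2+\tau\|h\|_K^2$ exceeds its minimum by exactly $|v|^2+\tau\|h_\tau-h\|_K^2$. Substitute $y_i=f(x_i)+\xi_i$ in this identity and drop two nonpositive terms. This gives

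$$\tau\|h_\tau\|_K^2\le\tau\|h\|_K^2+\sum_i(f-h)^2(x_i)+2\xi\cdot v-|v|^2 .$$

By (3.4), $2\xi\cdot v-|v|^2=2\Pi\xi\cdot v-|v|^2\le|\Pi\xi|^2$. □

**Lemma 5.2.** *Let $\mathcal C\subset C(X)$ be convex, $f\in C(X)$ and $\eta>0$. Suppose that for each probability measure $\nu$ on $X$, some $h\in\mathcal C$ satisfies $\|f-h\|_\nu^2\le2\eta^2$. Then $f\in\mathcal C+2\eta B_\infty$.*

*Proof.* Suppose not. Then the convex set $\{\varphi\in C(X):\varphi\ge(f-h)^2\text{ for some }h\in\mathcal C\}$ is disjoint from the open convex set $\{\varphi:\max\varphi<4\eta^2\}$. A nonzero measure separates them. It is bounded above on the second set, so it is positive, and we normalize it to a probability measure $\nu$. Then $\|f-h\|_\nu^2\ge4\eta^2$ for all $h\in\mathcal C$, a contradiction. □

**Proposition 5.1.** *Let $K$ be any Mercer kernel satisfying (4.1). Let $m\ge m_0$, and let $n$ be an even integer satisfying (4.2). Then there are a subspace $U\subset C(X)$ of dimension at most $n$ and a Mercer kernel $G$ with $G(x,x)\le1$ such that*

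$$\mathcal F\subset U+Cn\sqrt{\frac{\log m}m}\,B_G+2\sqrt{\frac nm}\,B_\infty.\tag{5.1}$$

*Proof.* If $\dim\mathcal H_K\le n$, take $U=\mathcal H_K$ and $G=0$, and apply (4.1) and Lemma 5.2. Otherwise take $U$ and $G$ from Section 3. They depend only on $K$ and $n$.

Fix $f\in\mathcal F$ and a probability measure $\nu$. Put $L=\lceil2\log_2m\rceil$, $\alpha_0=0$, and $\alpha_j=2^{j-L-1}$ for $1\le j\le L$. Thus $\alpha_1\le m^{-2}$ and $\alpha_L=1/2$. We construct $h^{(0)},\dots,h^{(L)}\in\mathcal H_K$ such that

$$\|h^{(j)}-f\|_{\mu_{\alpha_j}}^2\le\frac nm\quad(j\ge0),\qquad\|h^{(j)}\|_K^2\le\|h^{(j-1)}\|_K^2+\frac{2Mn}{\tau_0}\quad(j\ge1).\tag{5.2}$$

To start, apply Lemma 4.1 with $\alpha=0$ and the sure event. Call the resulting sample $\mathbf z^0$ and the resulting function $h^{(0)}$.

Suppose $h^{(j-1)}$ has been fixed. Draw a new sample with $\alpha=\alpha_j$ and consider the event

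$$\sum_{i=1}^m(f-h^{(j-1)})^2(x_i)\le Mn.\tag{5.3}$$

For $j\ge2$ we have $\mu_{\alpha_j}\le2\mu_{\alpha_{j-1}}$, so the sum has mean at most $2n$. For $j=1$, the part of the sum over $J$ has mean at most $n$, and a draw outside $J$ occurs with probability at most $1/m$. In both cases (5.3) fails with probability at most $2/M<p_0/2$.

Apply Lemma 4.1 to this event, and let $h^{(j)}$ be the function $h_\tau$ that it provides. Lemma 5.1 with $h=h^{(j-1)}$ gives (5.2). Summing over $j$, we find

$$\|h^{(L)}\|_K^2\le\|h^{(0)}\|_K^2+\frac{Cn\log m}{\tau_0}.\tag{5.4}$$

The norm of $h^{(0)}$ may be large. To remove it, we return to the sample $\mathbf z^0$. All its inputs are anchors, and $Ph^{(L)}=h^{(L)}$ at the anchors. By (4.3) for $\mathbf z^0$ and (5.2) for $j=L$,

$$\sum_{(x,y)\in\mathbf z^0}(f-Ph^{(L)})^2(x)\le\Big(\frac{2m}n+2\log m\Big)\frac{2n^2}m\le Cn\log m .$$

Lemma 5.1 holds for every $h$, so we may apply it to $\mathbf z^0$ with $h=Ph^{(L)}$. It gives

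$$\|h^{(0)}\|_K^2\le\|Ph^{(L)}\|_K^2+\frac{Cn\log m}{\tau_0}.\tag{5.5}$$

Combining (5.4) and (5.5), and recalling that $\tau_0=\theta m/n$, we obtain

$$\theta\|h^{(L)}-Ph^{(L)}\|_K^2=\theta\big(\|h^{(L)}\|_K^2-\|Ph^{(L)}\|_K^2\big)\le\frac{Cn^2\log m}m .$$

By (3.3), $h^{(L)}$ lies in the convex set $U+Cn\sqrt{(\log m)/m}\,B_G$, which does not depend on $\nu$. Since $\alpha_L=1/2$, we also have $\|f-h^{(L)}\|_\nu^2\le2n/m$. Lemma 5.2 completes the proof. □

The main theorems now follow.

*Proof of Theorem 1.* By (2.1), only the first inequality in (1.3) remains. Put $\varepsilon^2=\mathcal R_m^*(\mathcal F)+1/m$ and choose $K$ satisfying (4.1). Let $n$ be the least even integer not below $C_1(m\varepsilon^2+\log m)$. Then

$$\frac nm\le C\Big(\mathcal R_m^*(\mathcal F)+\frac{\log m}m\Big).$$

So it suffices to prove $\mathcal W_m(\mathcal F)\le Cn(\log m)/m$. If $m<m_0$ or $n>m$, this follows from $\mathcal W_m\le2$. Otherwise (5.1) gives $w_n(\mathcal F)^2\le Cn(\log m)/m$. □

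*Proof of Theorem 2.* The upper bound follows from $w_n\le d_n$. For the lower bound we use the theorem of Carl and Pajor [2] in its dual form:

*If $u_1,\dots,u_N$ lie in the unit ball of a Hilbert space and $k\ge1$, then $\{(\langle h,u_i\rangle)_{i=1}^N:\|h\|\le1\}$ lies within $C\sqrt{\log(N+1)/k}$, in $\ell_\infty^N$, of a subspace of dimension at most $k$.*

Choose $n$ as in the previous proof. As there, we may assume (5.1). Cover $X$ by $N\le m^C$ open balls with centers $t_i\in X$, on each of which every $f\in\mathcal F$ differs from $f(t_i)$ by at most $1/m$. Let $\{\chi_i\}$ be a subordinate partition of unity. The map $v\mapsto\sum_iv_i\chi_i$ is a contraction from $\ell_\infty^N$ to $C(X)$, and it recovers each $f\in\mathcal F$ from its values $f(t_i)$ to within $1/m$.

Restrict (5.1) to the centers and apply the quoted theorem with $u_i=G_{t_i}$ and $k=\lceil n\log m\rceil$. Mapping back to $C(X)$ gives

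$$d_{n+k}(\mathcal F)\le\frac1m+2\sqrt{\frac nm}+Cn\sqrt{\frac{\log m}m}\sqrt{\frac{\log m}k}\le C\sqrt{\frac{n\log m}m}.$$

Hence $(n+k)/m+d_{n+k}(\mathcal F)^2\le Cn(\log m)/m$, as required. □

Some regularity is needed in Theorem 2. On $X=\{0\}\cup\{1/j:j\in\mathbb N\}$, let $\mathcal F=\{c_j\mathbf 1_{\{1/j\}}:j\in\mathbb N\}$ with $1\ge c_j\downarrow0$. This class lies in the unit ball of the diagonal Mercer kernel with entries $c_j^2$, so $w_n\le n^{-1/2}$. By a volume comparison, $d_n$ can be made to decay arbitrarily slowly through the choice of $c_j$.

## §6. Learning Rates and Comparisons

For power rates, the results take the form of a direct and an inverse theorem.

**Corollary 6.1.** *Let $\mathcal F$ be as in Theorem 2, $a>0$ and $\gamma=2a/(2a+1)$.*

*(i) If $d_n(\mathcal F)=O(n^{-a})$, then $\mathcal R_m(\mathcal F)=O(m^{-\gamma})$. Moreover, one Mercer kernel independent of $m$, with a prescribed $\lambda(m)$, has expected error $O(m^{-\gamma}\log^3m)$ uniformly on $\mathcal P(\mathcal F)$.*

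*(ii) If $\mathcal R_m^*(\mathcal F)=O(m^{-\gamma})$, then $d_n(\mathcal F)=O(n^{-a}(\log n)^{a+1/2})$.*

*Proof.* For (ii), Theorem 2 gives for each $m$ an integer $k\le Cm^{1-\gamma}\log m$ with $d_k^2\le Cm^{-\gamma}\log m$. Given $n$, choose $m\asymp(n/\log n)^{1/(1-\gamma)}$ so that $k\le n$.

The first assertion of (i) follows from (2.1). For the second, choose subspaces $V_j$ of dimension at most $2^j$ such that each $f\in\mathcal F$ has $v_j\in V_j$ with $\|f-v_j\|_\infty\le C2^{-aj}$. Take $V_0=\{0\}$. By the Kiefer–Wolfowitz theorem [9], the space $V_j+V_{j-1}$, with the $L^2$ norm of a suitable probability measure, has a reproducing kernel $K_j$ with $K_j(x,x)\le2^{j+1}$.

Let $b=\max\{1,2a\}$ and $K=\sum_{j\ge1}j^{-2}2^{-bj}K_j$. The series converges uniformly. Writing $v_l=\sum_{j\le l}(v_j-v_{j-1})$ gives

$$\|v_l\|_K^2\le C\sum_{j\le l}j^22^{(b-2a)j}.$$

Choose $l_0$ with $2^{l_0}\asymp m^{1-\gamma}$. We apply Lemma 2.1 in two cases.

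If $a\ge1/2$, take $\lambda=m^{-\gamma}$ and bound $\mathcal D(\lambda)$ using $v_l$ with $l=\lceil\log_2m\rceil$. Split the series for $K$ at $l_0$, so that $n\le C2^{l_0}$ and $t\le C2^{(1-2a)l_0}$.

If $a<1/2$, take $\lambda=2^{-l_0}$, use $v_{l_0}$, and put $n=0$, $t=\kappa^2$.

In both cases $m\lambda\to\infty$ and the bound is $O(m^{-\gamma}\log^3m)$. □

For instance, a ball of the Sobolev space $W_1^2[0,1]$ has $d_n\asymp n^{-3/2}$ [8]. Its best kernel exponent is therefore $3/4$, even with the oracle. The same exponent is classical for linear estimators, and nonlinear estimators reach $4/5$; see [4].

In that case the uniform and $L^2$ widths have the same order. The next example shows how far apart they can be. The class is the convex hull of the unit balls of a family of rank one kernels, so it arises from the multi-kernel setting of [16]. We write $\mathcal N(\mathcal F,\eta)$ for its covering number in $C(X)$, and $d_n(\mathcal F,L^2(\nu))$ for its Kolmogorov width in $L^2(\nu)$.

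**Example.** *For every $s>1$ there are a compact metric space $X$ and a convex symmetric class $\mathcal F\subset B_\infty$ with*

$$\log\mathcal N(\mathcal F,\eta)\le C\eta^{-s},\qquad\sup_\nu d_n(\mathcal F,L^2(\nu))^2\le Cn^{-1/s},$$

*such that $\mathcal R_m^*(\mathcal F)\ge c(\log m)^{-3}$ for some $c>0$ and all large $m$.*

*Proof.* Fix an integer $g$ with $1-2/g>1/s$. We use the Ramanujan graphs of [11], passing to the bipartite double cover when necessary. For primes $p,q\equiv1\pmod4$ with $q>p^{g+1}$, they give a $(p+1)$-regular bipartite graph of girth greater than $2g$, with $N=q(q^2-1)/2$ vertices on each side. All singular values of its $N\times N$ incidence matrix, except the first, are at most $2\sqrt p$.

For each large $j$, take such a graph with $p_j\asymp\exp(2^j)$ and $q_j\asymp p_j^{g+1}$. Then $\log N_j\le C2^j$. Call the vertices on one side points and those on the other side rows, and identify a row with the indicator function of its neighbors. Let $X$ be the one-point compactification of the set of all points. Let $\mathcal F$ be the absolutely convex hull of all rows, with those of the $j$th graph multiplied by $2^{-j}$.

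*A sparsity property.* Suppose the vertices on one side carry weights in $[0,1/n]$ with total at most $1$. We claim that fewer than $n$ vertices on the other side have a neighborhood of weight above $6n^{2/g-1}$.

Let $S$ be any set of $n$ vertices on the other side, and sum the weights of their neighborhoods. Vertices with just one neighbor in $S$ contribute at most $1$. There are no 4-cycles, so $S$ and the vertices with several neighbors in $S$ span a graph on at most $n^2$ vertices.

A graph of girth greater than $2g$ and minimum degree $r$ has at least $(r-1)^g$ vertices. Thus every subgraph of our graph has a vertex of degree at most $D=2n^{2/g}$. Deleting such vertices one at a time orients the edges with out-degrees at most $D$. Edges leaving weighted vertices contribute at most $D$, and edges leaving $S$ contribute at most $nD\cdot(1/n)$. The sum is at most $3D$, which proves the claim.

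*The $L^2$ widths.* Given $\nu$, remove the fewer than $n$ points of mass above $1/n$, and apply the claim to the remaining masses. The indicators of the removed points and the exceptional rows span a space of dimension at most $2n$. Every row has squared $L^2(\nu)$ distance at most $6n^{2/g-1}$ from this space. By convexity, so does every member of $\mathcal F$.

*The covering numbers.* Consider an absolutely convex combination of the unscaled rows of the $j$th graph. Remove the rows whose coefficients exceed $1/n$ in modulus, and apply the claim to the moduli of the other coefficients. The function is then uniformly within $6n^{2/g-1}$ of a combination of $n$ rows and $n$ point indicators, with coefficients in $[-1,1]$.

Rounding the coefficients to multiples of $n^{-2}$ gives an $8n^{2/g-1}$-net of size at most $(3N_jn^2)^{2n}$. Hence the logarithm of the covering number at radius $u<1$ is at most $Cu^{-s}\log N_j$. The graphs have disjoint sets of points, and those with $2^{-j}\le\eta$ can be ignored. Therefore

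$$\log\mathcal N(\mathcal F,\eta)\le C\sum_j(2^j\eta)^{-s}2^j\le C\eta^{-s}.$$

*The uniform widths.* We use a discrepancy argument, as in [10]. Suppose $w_n(\mathcal F)<2^{-j}/4$. Proposition 2.1 with $m=n$ gives a kernel with $\kappa^2\le2$ and, for each scaled row $i$ of the $j$th graph, an approximant $h_i$ with uniform error at most $2^{-j}/4$ and $\|h_i\|_K^2\le6n$.

Let $T$ be the incidence matrix and put $B_{ix}=T_{ix}/(p_j+1)-1/N_j$. Then $\|B\|\le2/\sqrt{p_j}$. Since $(p_j+1)/N_j\le1/4$, each row satisfies $\sum_xB_{ix}h_i(x)\ge2^{-j}/4$. Summing over the rows gives

$$\frac{2^{-j}N_j}4\le\sum_{i,x}B_{ix}\langle h_i,K_x\rangle_K\le\frac{2N_j\sqrt{12n}}{\sqrt{p_j}}.$$

So $p_j\le768\cdot4^jn$. This is false for a suitable $j$ with $2^j\asymp\log(n+1)$. Hence $w_n(\mathcal F)\ge c/\log(n+1)$ and $\mathcal W_m(\mathcal F)\ge c/\log^2m$. Theorem 1 finishes the proof. □

This class is easy to learn by other means. Least squares over a uniform net has error $O(m^{-2/(2+s)})$. If the marginal is known, a linear orthogonal series estimator has error $O(m^{-1/(1+s)})$. Yet (1.1) has no uniform polynomial rate, whatever the kernel and the rule for $\lambda$.

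We now compare Theorems 1 and 2 with earlier results.

The analyses in [16, 17, 14] start from a given kernel. The sharp rates of [14] concern classes described through that kernel. Takhanov [15] bounds the error for a given kernel by its Kolmogorov widths. Schölpple and Steinwart [13] study which function spaces are contained in a reproducing kernel Hilbert space. Here the class is arbitrary, it need not lie in any such space, and the kernel is optimized.

DeVore, Kerkyacharian, Picard and Temlyakov [3] proved that $d_n(\mathcal F)=O(n^{-a})$ gives the rate $(\log m/m)^{2a/(2a+1)}$ for least squares on finite-dimensional spaces. Our upper bound is a version of their result for the scheme (1.1). The new part is the converse.

The usual lower bounds valid for all kernels are of two kinds. The first treats (1.1) as a linear estimator [4, 6]. It does not cover a parameter chosen from the outputs. The second goes back to the study of Euclidean embeddings [1], and was developed for regression by Kamath, Montasser and Srebro [7]. It uses that the output lies in a space of dimension $m$. Both arguments work with one marginal at a time. On the class of the Example, they can only give lower bounds that decay polynomially.

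The authors of [7] ask whether their distribution-independent complexity measures are also necessary for kernel learning. Theorem 1 is a necessity statement of this type for noisy regression with the scheme (1.1). Their model has noise-free data and random embeddings, and we do not settle the question in that model.

## §7. Extension: Spectral Algorithms

The iteration also applies to other regularization methods, provided the parameter is fixed before the sample is drawn. Let $\tau>0$, and let $\psi$ be a Borel function on $[0,\infty)$ with

$$0\le\psi(\sigma)\le\frac1\tau,\qquad\sigma\psi(\sigma)\le1,\qquad\sigma\psi(\sigma)\ge\frac12\ \text{ for }\sigma\ge\tau.\tag{7.1}$$

The associated algorithm returns $\hat f=\sum_i(\psi(\mathbf K)\mathbf y)_iK_{x_i}$, where $\mathbf y=(y_i)_{i=1}^m$. Besides (1.1), this covers spectral cut-off and gradient flow with early stopping. For the latter, $\psi(\sigma)=(1-e^{-\sigma/\tau})/\sigma$.

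**Theorem 3.** *There is an absolute constant $C$ such that for every $\mathcal F$, every $m\ge2$, every Mercer kernel and every $\psi$ satisfying (7.1),*

$$\sup_{\rho\in\mathcal P(\mathcal F)}E\|\hat f-f_\rho\|_\rho^2\ge\frac{\mathcal W_m(\mathcal F)}{C\log^2m}-\frac1m .$$

*Proof.* Call the left side $\varepsilon^2$, and let $n$ be the least even integer not below $1280^2(m\varepsilon^2+1)$. It suffices to prove $\mathcal W_m\le Cn(\log^2m)/m$. As before, we may assume $n\le m$ and $n<\dim\mathcal H_K$. We use the notation of Section 3.

First we bound $\tau$ from below. For a test distribution with $\alpha=0$, the Cauchy–Schwarz inequality gives

$$E\operatorname{tr}\mathbf K\psi(\mathbf K)=E\big\{\xi\cdot(\hat f-f)|_{\mathbf x}\big\}=E\sum_ks_k(\hat f-f)(a_k)\le\varepsilon\sqrt{mn}\le\frac n{1280}.$$

Here $\mathbf K$ has rank at most $n$. So (7.1) implies $\operatorname{tr}S_{\tau_0}\le2\operatorname{tr}\mathbf K\psi(\mathbf K)+n\tau/\tau_0$. By Lemma 3.2, $E\operatorname{tr}S_{\tau_0}\ge n/320$. Hence $\tau\ge\tau_0/640$.

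Next, the algorithm is linear in $\mathbf y$. By (7.1), it has norm at most $\tau^{-1/2}$ from $\mathbb R^m$ to $\mathcal H_K$, and it maps $h|_{\mathbf x}$ to a function of norm at most $\|h\|_K$. Thus

$$\|\hat f\|_K\le\|h\|_K+\tau^{-1/2}\big|\mathbf y-h|_{\mathbf x}\big|,\qquad\forall h\in\mathcal H_K.\tag{7.2}$$

Fix $x_0\in X$, and choose $f^*\in\mathcal F$ with $|f(x_0)|\le2|f^*(x_0)|$ for all $f\in\mathcal F$. Given $f\in\mathcal F$, choose $|c|\le2$ so that $\tilde f=f-cf^*$ vanishes at $x_0$. By linearity, the algorithm applied to noise-free values of $\tilde f$ has expected error at most $9\varepsilon^2$ under every marginal.

Fix $\nu$, and use the marginals $(1-\alpha_j)\delta_{x_0}+\alpha_j\nu$ for $1\le j\le L$, with $\alpha_j$ as in Section 5. Start from $h^{(0)}=0$. At step $j$, the sum $\sum_i(\tilde f-h^{(j-1)})^2(x_i)$ has mean at most $2n$. For $j=1$ this follows from $|\tilde f|\le3$ and $\alpha_1\le m^{-2}$. For $j\ge2$ it follows from the error bound of the previous step.

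By Markov's inequality, there is a sample for which this sum is at most $6n$ and the output $h^{(j)}$ has squared error at most $27\varepsilon^2\le n/m$. Then (7.2) gives $\|h^{(j)}\|_K\le\|h^{(j-1)}\|_K+\sqrt{6n/\tau}$. Consequently,

$$\sqrt\theta\,\|h^{(L)}\|_K\le\frac{Cn\log m}{\sqrt m},\qquad\|\tilde f-h^{(L)}\|_\nu^2\le\frac{2n}m .$$

Apply (3.3) and Lemma 5.2, and take $V=U+\operatorname{span}\{f^*\}$. We obtain $w_{n+1}(\mathcal F)^2\le Cn(\log^2m)/m$. □

Together with (2.1), this shows that once the kernel is optimized, none of these algorithms improves on (1.1) by more than a factor $O(\log^2m)$, apart from a term of order $1/m$.

Our lower bounds concern the unprojected output and a deterministic kernel. They do not cover the projection operator used in [16], nor kernels selected from the data. We also do not know whether the factor $\log m$ in Theorem 1 is necessary.
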